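# A Second-Moment Proof of the Matching Bounds for Imperfectly Observed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that each edge $e$ of a network has an unknown weight $w_e$, and that by time $t$ we have counted a Poisson$(tw_e)$ number of interactions across it. How accurately do these counts determine the weight of a maximum matching? Aldous and Li bounded the error per vertex of an estimator by $O(t^{-1/2}\log t)$, uniformly over networks with interaction rate at most 1 at each vertex. We prove their result in a few lines from the Cauchy–Schwarz inequality. The proof also removes the logarithm, which gives the best possible order for this estimator.

**Keywords** network · statistical estimation · maximum matching · second moment

**Mathematics Subject Classification (2010)** 60C05 · 05C70 · 05C82

## 1 Introduction

There are two familiar ways to control the largest of many random sums.

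*Counting and tail bounds.* Show that each sum is very unlikely to be far from its mean, and multiply that probability by the number of sums.

*A common majorant.* Find one random variable that dominates the deviations of all the sums, and bound its expectation.

Aldous and Li [1] take the first route to their principal result, Proposition 1, on estimating a maximum-weight matching. Since the matchings are too numerous for a direct union bound, their proof treats heavy and light edges by separate methods. This note takes the second route, with a majorant built from the total squared error of the observed edge-weights. The only facts needed about the Poisson distribution are its mean and variance.

The statement and the whole proof are in section 2. Earlier work and sharpness are discussed in section 3.

### 1.1 The framework

We use the model of [1]. There is a known vertex-set $\mathcal V$ of size $n$. Each edge $e$ of the complete graph on $\mathcal V$ has an unknown weight $w_e\ge 0$, with weight zero standing for an absent edge. Write $\mathbf w=(w_e)$, and write $w_v=\sum_{e\ni v}w_e$ for the interaction rate at a vertex $v$.

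At time $t>0$ the data are independent counts $M_e(t)$ with Poisson$(tw_e)$ distributions. The *observed network* $G^{\rm obs}(t)$ has edge-weights $M_e(t)/t$. The error in an observed weight,
$$Z_e:=t^{-1}M_e(t)-w_e,$$
therefore satisfies
$$\mathbb E Z_e^2=w_e/t. \tag{1}$$

## 2 Maximum matchings

Let $n$ be even. By a *matching* we mean a set $\pi$ of $n/2$ vertex-disjoint edges. The quantity to be estimated is
$$\Gamma_1(\mathbf w):=\max_\pi\sum_{e\in\pi}w_e .$$
The Aldous–Li estimator discards the edges that have been seen only once:
$$\Gamma_2(G^{\rm obs}(t)):=\max_\pi\ t^{-1}\sum_{e\in\pi}M_e(t)1_{\{M_e(t)\ge2\}} .$$
Its error per vertex is
$$D:=n^{-1}\left(\Gamma_2(G^{\rm obs}(t))-\Gamma_1(\mathbf w)\right),$$
and we write $D^+=\max(D,0)$ and $D^-=\max(-D,0)$. As in [1], underestimation is studied assuming
$$w_e\le 1\quad\forall e, \tag{2}$$
and overestimation assuming
$$w_v\le 1\quad\forall v. \tag{3}$$

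**Proposition 1** *Let $t>0$. If (2) holds, then*
$$\mathbb E D^-\le \frac1{2\sqrt t}+\frac1{2t}. \tag{4}$$
*If (3) holds, then*
$$\mathbb E D^+\le \frac1{2\sqrt t}. \tag{5}$$

Under the same respective assumptions, Proposition 1 of [1] asserts that $\mathbb ED^-\le t^{-1/2}+\frac1{2t}(1+\log t)$ for $t\ge1$, and that $\mathbb ED^+\le\Psi(t)$ for a function $\Psi(t)=O(t^{-1/2}\log t)$ not depending on the network. These assertions follow at once from (4) and (5).

We obtain both bounds from one calculation. Let $F$ be a non-random set of edges that contains a matching and has total weight $\sum_{e\in F}w_e\le n/2$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_{e\in\pi}Z_e\Big|\ \le\ R_F:=\Big(\frac n2\sum_{e\in F}Z_e^2\Big)^{1/2}\quad\text{for every matching }\pi\subseteq F. \tag{6}$$
The majorant $R_F$ does not depend on $\pi$, and (1) gives
$$\mathbb E R_F\le\left(\mathbb E R_F^2\right)^{1/2}=\Big(\frac n{2t}\sum_{e\in F}w_e\Big)^{1/2}\le\frac n{2\sqrt t}. \tag{7}$$
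It remains to choose $F$.

### 2.1 The lower bound

Take $F$ to be a fixed matching of weight $\Gamma_1(\mathbf w)$. By (2) this weight is at most $n/2$, so (7) applies. Every integer $m\ge0$ satisfies $m1_{\{m\ge2\}}\ge m-1$. Using this and then (6),
$$\Gamma_2(G^{\rm obs}(t))\ \ge\ \sum_{e\in F}\left(w_e+Z_e-t^{-1}\right)\ \ge\ \Gamma_1(\mathbf w)-R_F-\frac n{2t}.$$
Thus $D^-\le R_F/n+1/(2t)$, and (7) gives (4).

### 2.2 The upper bound

Take $F$ to be the set of all edges. By (3) its weight is $\frac12\sum_v w_v\le n/2$, so (7) applies again. Dropping the indicators and using (6),
$$\Gamma_2(G^{\rm obs}(t))\ \le\ \max_\pi\sum_{e\in\pi}(w_e+Z_e)\ \le\ \Gamma_1(\mathbf w)+R_F .$$
Thus $D^+\le R_F/n$, and (7) gives (5). This completes the proof of Proposition 1. ∎

## 3 Final remarks

### 3.1 Earlier work

The model, the estimator and the two assumptions are due to Aldous and Li, as is the use of a fixed optimal matching for the lower bound. Theirs is the only earlier proof we know. (An expanded version of [1] is reported there to appear in Li's thesis, which we have not seen.)

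Their lower bound combines a Poisson large deviation estimate with an optimized truncation. Their upper bound splits the edges at weight $1/k$. Heavy edges are handled by large deviations and a union bound over at most $k^n$ partial matchings, and light edges by a lemma on maxima of independent Poisson variables. The resulting tail bounds are then integrated and $k$ is chosen. The split is unnecessary in section 2 because each edge enters (7) in proportion to its weight, so the number of light edges plays no role.

Bounding an expected maximum through means and variances is a classical idea, for which we claim no novelty. For order statistics it appears in Gumbel [4] and Hartley and David [5], and for dependent samples in Arnold and Groeneveld [2] and Papadatos [6]. The calculation (6, 7) is an elementary bound of that type. Bertsimas, Natarajan and Teo [3] study bounds on the expected optimum of a 0–1 optimization problem given marginal moments of its coefficients. The contribution of this note is the observation that, in the Aldous–Li model, such a bound already gives the correct order.

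### 3.2 Sharpness

It is noted in [1] that a network with a single edge rules out any rate better than $t^{-1/2}$. The order in (5) is also attained on arbitrarily large networks.

Let $n$ be a multiple of 4, and take $n/4$ disjoint 4-cycles with weight $1/2$ on each of their edges. Then (3) holds and $\Gamma_1(\mathbf w)=n/4$. The two perfect matchings of one cycle have independent Poisson$(t)$ total counts $A$ and $B$. Writing $U=A-B$, we have $\mathbb E\max(A,B)=t+\frac12\mathbb E|U|$. Also $\mathbb EU^2=2t$, and $\mathbb EU^4=2t+12t^2\le16t^2$ for $t\ge1$, so Hölder's inequality gives
$$\mathbb E|U|\ge(\mathbb EU^2)^{3/2}(\mathbb EU^4)^{-1/2}\ge\sqrt{t/2}.$$
In each cycle choose the matching with the larger count. Discarding edges seen only once lowers the total observed weight by at most $n/(2t)$. Hence
$$\mathbb ED^+\ \ge\ \mathbb ED\ \ge\ \frac{\mathbb E|U|}{8t}-\frac1{2t}\ \ge\ \frac1{8\sqrt{2t}}-\frac1{2t},\qquad t\ge1 .$$

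### 3.3 Weaker assumptions and the naive estimator

Section 2 makes no use of independence, so Proposition 1 holds for any nonnegative integer-valued counts with $\mathbb EZ_e^2\le w_e/t$. Moreover, (3) is used only through its averaged form $n^{-1}\sum_vw_v\le1$.

Under that averaged assumption, taking $F$ to be the set of all edges in (6, 7) also gives a two-sided bound for the naive estimator, which discards nothing:
$$n^{-1}\,\mathbb E\left|\Gamma_1(G^{\rm obs}(t))-\Gamma_1(\mathbf w)\right|\le\frac1{2\sqrt t}.$$
Aldous and Li introduced $\Gamma_2$ because, for fixed $t$, edges seen only once can add a spurious term of order $n$ to the naive estimate. This is consistent with the bound above, since that term is at most $n/(2t)$.
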